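# Time-Sharing with Primal–Dual Inference: Sharp Bounds on the Bias Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well primal–dual inference (PDI) solves an optimization problem with average constraints as its entropy regularization is removed. PDI is a reverse diffusion whose Lagrange multiplier is updated from Tweedie estimates. Its existing guarantee has a bias floor that does not vanish with more steps, even with exact scores. We prove that, at temperature $\beta$ and dual step size $\eta$, one sufficiently fine pass of the population dynamics is optimal and feasible up to $\widetilde O(\beta^{1/3}+\eta^2/\beta)$, for arbitrary smooth nonconvex costs and constraints. We also construct instances that attain both terms up to logarithmic factors. The floor is therefore real, and its worst-case order is $\beta^{1/3}$. The largest usable step is of order $\sqrt\beta$, although dual ascent with exact gradients can already cycle at steps of order $\beta$. For a given step, the best worst-case temperature is of order $\eta^{3/2}$.

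## 1 Introduction

Many allocation problems constrain only the average of a decision. Their optimal policies often *time-share*: they randomize among several well-separated decisions, none of which is feasible alone. Hadou, Uslu and Ribeiro (2026) proposed primal–dual inference to generate such policies. They add an entropy term with weight $\beta$, so that each multiplier indexes a Gibbs law. An ensemble of samples is then denoised with the score of the current Gibbs law, while the multiplier follows the constraint values at the ensemble's Tweedie estimates.

Their analysis fixes $\beta$ and compares PDI with an oracle that knows the optimal multiplier. The bound contains the Tweedie mean-squared error averaged over the whole pass, which does not tend to zero as the pass is refined. The choice of $\beta$ is left open. We ask whether PDI recovers an optimal time-sharing policy of the *unregularized* problem as $\beta\to0$, and at what rate.

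There are reasons to expect failure. A Tweedie estimate can lie between two modes, where a nonlinear constraint takes a value unrelated to its values at the modes. Moreover, changing the multiplier by order $\beta$ can move most of the Gibbs mass from one mode to another. A larger step may then send the entire ensemble back and forth and leave it at the barycenter.

We show that both failures occur, and that the diffusion noise limits how long they last. Our contributions are as follows.

- **(C1)** We bound the suboptimality and constraint violation of the final PDI samples by $\widetilde O(\beta^{1/3}+\eta^2/\beta)$. We assume no convexity of the cost or constraints, no strong dual concavity, and no stability of the reverse process.
- **(C2)** We show that the Tweedie bias can drive a sustained oscillation of the multiplier that costs $\widetilde\Omega(\beta^{1/3})$, however small the step size and however fine the pass.
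- **(C3)** We show that the term $\eta^2/\beta$ is also attained. This identifies the critical step size and gives a worst-case rule for choosing the temperature.

## 2 Related Work

**Sampling with average constraints.** The closest result is Theorem 2 of Hadou et al. (2026), described above. It assumes strong dual concavity and regularity of the scores and reverse kernels, and it has no matching lower bound. Khalafi et al. (2024) update multipliers during training. Chamon et al. (2024) update them along a Langevin chain, with guarantees under convexity or a log-Sobolev inequality. Howard and Nüsken (2026) correct distribution-level steering with particle weights. Zhang et al. (2026) use denoisers as projections for pointwise constraints. We leave the PDI update unchanged and use no weights.

**Primal recovery from dual methods.** Dual subgradient methods usually obtain feasibility by averaging or randomizing over iterates (Nedić and Ozdaglar, 2009). Elenter et al. (2024) control individual Lagrangian minimizers for rich parametrizations of convex problems. In our setting every such minimizer may be infeasible. The role of the diffusion noise resembles that of private payoff perturbations in games (Harsanyi, 1973).

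**Tools.** We use the stochastic-localization form of diffusion sampling (Eldan, 2013; Montanari, 2023). Our potential is modeled on the value function of entropic stochastic control (Boué and Dupuis, 1998). Comparing posteriors through exponential tilts is close to the entropic stability of Chen and Eldan (2022).

## 3 Constrained Diffusion at Low Temperature

Let $\mathcal X\subset\mathbb R^p$ be a convex body with uniform probability measure $\nu$. Given a cost $f_0:\mathcal X\to\mathbb R$ and constraints $f:\mathcal X\to\mathbb R^d$, the time-sharing problem is
$$
P_0=\min_{\mu\in\mathcal P(\mathcal X)}\ \mathbb E_\mu f_0\quad\text{subject to}\quad \mathbb E_\mu f\preceq0. \tag{1}
$$
Write $L_\lambda=f_0+\lambda\cdot f$. Adding $\beta\,\mathrm{KL}(\mu\|\nu)$ to the objective makes the Lagrangian minimizer the Gibbs law $\mu_\lambda\propto e^{-L_\lambda/\beta}\nu$. We denote the regularized optimum by $\mu^\star$.

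PDI clips its multipliers to a box, which we normalize to $\Lambda=[0,1]^d$ by rescaling $f$ and $\eta$. Set $D_0=\max_{\lambda\in\Lambda}\min_xL_\lambda(x)$. We measure the error of a random decision $X$ by the exact-penalty gap
$$
\mathcal E(X)=\max_{\lambda\in\Lambda}\mathbb EL_\lambda(X)-D_0=\mathbb Ef_0(X)+\sum_{j=1}^d[\mathbb Ef_j(X)]_+-D_0 .
$$
If (1) has a Lagrange multiplier in $[0,\frac12]^d$, then $D_0=P_0$ and $\mathbb Ef_0+\frac12\sum_j[\mathbb Ef_j]_+\ge P_0$. Hence
$$
|\mathbb Ef_0(X)-P_0|\le\mathcal E(X),\qquad \sum_j[\mathbb Ef_j(X)]_+\le2\mathcal E(X).
$$

### 3.1 Primal–Dual Inference

We study the implemented form of PDI: posterior-variance denoising steps (Ho et al., 2020) and clipped dual steps. As in the analysis of Hadou et al., the dual step uses the population average. Scores are exact except in Corollary 1.

Consider a $T$-step pass with signal levels $0=\alpha_0<\dots<\alpha_T=1$, and put $n=T-1$. For $k\le n$, let $t_k=\alpha_k^2/(1-\alpha_k^2)$ be the signal-to-noise ratio (SNR), and rescale the state $x_k$ to $\theta_k=\alpha_kx_k/(1-\alpha_k^2)$. The posterior of the clean sample and its mean, the Tweedie estimate, are
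$$
\pi_k^\lambda(dy)\propto\exp\Big(\theta_k\cdot y-\frac{t_k}2|y|^2-\frac{L_\lambda(y)}\beta\Big)\nu(dy),\qquad M_k=\int y\,\pi_k^{\lambda_k}(dy).
$$
Given a clean sample $y$, the rescaled noising process is a Brownian motion in $t$ with drift $y$. With $h_k=t_{k+1}-t_k$ and independent standard Gaussian vectors $\xi_k$, PDI therefore reads
$$
\theta_{k+1}=\theta_k+h_kM_k+\sqrt{h_k}\,\xi_k,\qquad\theta_0=0, \tag{P}
$$
$$
\lambda_{k+1}=\Pi_\Lambda\big[\lambda_k+\eta\,\mathbb Ef(M_k)\big]. \tag{D}
$$
The multipliers are deterministic. The last denoising step returns $X=M_n$.

## 4 Convergence Analysis

Throughout, $0<\beta\le\frac12$ and $0<\eta\le1$.

**Assumption 1 (Smoothness).** For some $R\ge1$, the body $\mathcal X$ lies in the centered ball of radius $R$. The functions $f_0$ and $f$ are $C^2$, and they and their first two derivatives are bounded by $R$.

**Assumption 2 (Fine schedule).** There is a first index $K\le n$ with $t_K\ge\beta^{-4/3}$. We have $h_k\le\eta\beta$ for $k<K$, and $h_{k-1}\le h_k\le4h_{k-1}$ for $1\le k<K$.

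The cosine schedule $\alpha_k=\sin(\pi k/2T)$ satisfies Assumption 2 whenever $T\ge C_0/(\eta\beta^3)$, for an absolute constant $C_0$ (Appendix A.1).

**Theorem 1 (Primal Convergence).** *Under Assumptions 1 and 2, for every $\lambda_0\in\Lambda$, the output of PDI satisfies*
$$
\mathcal E(X)\le C\Big(\beta^{1/3}+\frac{\eta^2}{\beta}\Big)\log\frac1\beta ,
$$
*where $C$ depends only on $p,d,R$.*

The proof is in Appendix A.4. It starts from the fact that a denoiser is the gradient of a convex function, whatever the multiplier. The entropy of $\theta_k$ therefore increases, at a rate that controls both the Tweedie error and the concentration of the ensemble near boundaries between modes. Since this entropy grows only logarithmically in the SNR, the two effects share a logarithmic total budget.

In particular, the step $\eta=T^{-1/2}$ analyzed by Hadou et al., with the cosine schedule and $\beta=C_0^{1/3}T^{-1/6}$, gives $\mathcal E(X)=O(T^{-1/18}\log T)$. Thus cooling alone makes PDI consistent for (1).

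**Corollary 1 (Learned scores).** *Replace the Tweedie map by an $\mathcal X$-valued approximation. Let $\varepsilon_k$ be its root-mean-square error at step $k$ of the resulting run, and let $\varepsilon^2=\varepsilon_n^2+\sum_{k<n}h_k\varepsilon_k^2$. Then Theorem 1 holds with the additional term $C\varepsilon/\beta$.*

Neither power in Theorem 1 can be improved.

**Theorem 2 (Sharpness).** *There are absolute constants $R,c,\beta_0>0$ with the following property. For every $\beta\le\beta_0$ and $\eta\le1$, there are an instance satisfying Assumption 1 with $p\le3$, $d=2$, and an initial multiplier, such that every schedule satisfying Assumption 2 gives*
$$
\mathcal E(X)\ge c\,\min\Big\{1,\ \frac{\beta^{1/3}}{\log(1/\beta)}+\frac{\eta^2}\beta\Big\}.
$$

The proof is in Appendix B. Up to logarithms, the theorems have three consequences.

1. The worst-case floor is $\beta^{1/3}$. By comparison, $\mu^\star$ has error $O(\beta\log(1/\beta))$ when its multiplier lies in $\Lambda$, by Lemma 3(c).
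2. The worst-case error vanishes if and only if $\eta^2\ll\beta\ll1$.
3. For a given step, the best temperature is $\beta\asymp\eta^{3/2}$, with error $\sqrt\eta$.

The exponents have a common informal explanation. Suppose the multiplier swings the effective value of $\theta$ by $A$. Noise needs an SNR of about $A^2$ to separate the samples that far. Hovering between modes for that long can trap them at a point of excess cost $\beta A^2$. A single dual step gives $A=\eta/\beta$. A Tweedie error of size $1/t$ can override a constraint of amplitude $\beta A$ until $t=1/(\beta A)$, and equating this with $A^2$ gives $A=\beta^{-1/3}$.

## 5 Worst-Case Instances

Both instances use a small absolute constant $\epsilon$. Both have $P_0=D_0=0$, attained by choosing $x=\pm1$ with equal probability.

### 5.1 Oscillation from the Step Size

Let $\mathcal X=[-1,1]$, $\gamma=\epsilon^4\min\{1,\eta^2/\beta\}$ and $\lambda_0=(\eta/2,0)$. Set
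$$
f_0=\tfrac\gamma2(1-x^2),\qquad f_1=x-\tfrac12,\qquad f_2=-x-\tfrac12. \tag{2}
$$
The constraints are affine, so there is no Tweedie bias. When $\eta/\beta$ exceeds a constant, the two multipliers take turns being active, and PDI has error at least $\gamma/8$.

For the same steps, dual ascent with *exact* Gibbs expectations alternates forever, and every Gibbs law it visits violates a constraint by at least $1/4$ (Appendix B.2). By Theorem 1, the error of PDI still vanishes throughout the range $\beta\ll\eta\ll\sqrt{\beta/\log(1/\beta)}$.

### 5.2 Oscillation from the Tweedie Bias

Let $A=\beta^{-1/3}$ and $\gamma=\epsilon^3/(A\log A)$. Take $\mathcal X=[-1,1]\times[-1/A,1/A]^2$ and write its points as $(x,v/A,w/A)$. Fix a smooth even function $\chi:[-1,1]\to[0,1]$ that equals $1$ for $|w|\le\frac13$ and $0$ for $|w|\ge\frac23$. Start from $\lambda_0=(1,\frac12)$ and set
$$
\begin{aligned}
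f_1&=A^{-2}\big[x/4+(2\chi(w)-1)v\big],\\
f_2&=A^{-3}x-4A^{-2}(1-\chi(w))v,\\
f_0&=\tfrac\gamma2(1-x^2)+3A^{-2}\chi(w)-\tfrac12(f_1+f_2).
\end{aligned} \tag{3}
$$
Assumption 1 holds with an absolute $R$. The policy $x=\pm1$, $v=0$, $w=1$ and the multiplier $(\frac12,\frac12)$ form a saddle point of value zero.

Early in the pass, the posterior favors the region $\chi=0$, while its mean lies in the region $\chi=1$. PDI therefore reads the wrong constraint values. The first multiplier acts as a relay, and the second as a slow clock that flips it. This keeps $x$ undecided until it is trapped near zero.

We prove that the first coordinate of the output has $\mathbb E|X^{(1)}|\le\frac12$. By symmetry, $\mu^\star=\mu_{(1/2,1/2)}$, under which $\mathbb E|x|\to1$ as $\beta\to0$. So PDI also stays at total variation distance at least $\frac12-o(1)$ from its regularized target, however fine the pass.

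## 6 Conclusions

We determined the worst-case optimization error of PDI up to logarithmic factors. One pass finds a nearly optimal time-sharing policy for every smooth instance, even though its output can be far from the regularized target.

The results have limitations. They concern the population update, and we give no finite-ensemble rate. The required number of steps is polynomial in $1/\beta$ and $1/\eta$, and we do not claim it is optimal. The lower-bound instances depend on $\beta$ and $\eta$, so a fixed instance may converge faster. Finally, we do not account for the cost of learning accurate low-temperature scores.

## Appendix A: Analytical Proofs

Constants $c,C>0$ depend only on $p,d,R$ and may change between lines. We write $\pi(\varphi)=\int\varphi\,d\pi$ and $\pi_k=\pi_k^{\lambda_k}$, and set
$$
B_k=\sum_{j<k}\sqrt{h_j}\,\xi_j,\qquad \ell=\log\frac1\beta,\qquad A=\max\{\beta^{-1/3},\eta/\beta\}.
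$$
Then $\beta A^3\ge1$, $\eta\le\beta A$ and $\beta t_K\le2A$. It suffices to prove $\mathcal E(X)\le C\beta A^2\ell$.

### A.1 The Cosine Schedule

With $\omega=\pi/2T$ we have $t_k=\tan^2(k\omega)$, which is convex in $k$, and
$$
h_k=\frac{\sin\omega\,\sin((2k+1)\omega)}{\cos^2(k\omega)\cos^2((k+1)\omega)} .
$$
Let $T\ge C_0/(\eta\beta^3)$ with $C_0$ large. Then $t_n=\cot^2\omega\ge\beta^{-4/3}$. For $k<K$ we have $\cos(k\omega)\ge\beta^{2/3}/\sqrt2$, so neighboring cosines differ by a factor of at most $1.01$. The bound $\sin((2k+1)\omega)\le2\cos(k\omega)$ gives $h_k\le6\omega\beta^{-2}\le\eta\beta$. The bound $\sin((2k+1)\omega)\le3\sin((2k-1)\omega)$ gives $h_k\le4h_{k-1}$.

### A.2 Gradient Bias

The two lemmas here hold for any deterministic multiplier sequence. Write $M_k=m_k(\theta_k)$, so that $\Sigma_k=\nabla m_k$ is the posterior covariance. For $k\ge1$, let $q_k$ be the smooth positive density of $\theta_k$, and define
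$$
\delta_k=\mathbb E\operatorname{tr}\Sigma_k(\theta_k),\qquad I_k=4\int|\nabla\sqrt{q_k}|^2,\qquad e_k=\delta_k+I_k .
$$
Let $k_0$ be the first index with $t_{k_0}\ge1$, and let $k_1=k_0+1$. Then $t_{k_1}\le2$ and $k_1<K$.

**Lemma 1 (Entropy budget).** $\sum_{k=k_1}^{K-1}h_ke_k\le C\ell$.

*Proof.* Let $H$ denote differential entropy, $I$ Fisher information, and $N=e^{2H/p}/(2\pi e)$. We use three classical facts about $Y_s=Y+\sqrt s\,\xi$, with $\xi$ an independent standard Gaussian (Dembo et al., 1991):

- $\frac d{ds}H(Y_s)=\frac12I(Y_s)$;
- $I(Y_s)$ is nonincreasing in $s$;
- $N(Y_s)\ge N(Y)+s$.

The map $\theta\mapsto\theta+h_km_k(\theta)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. It raises entropy by $\mathbb E\log\det(\mathrm{Id}+h_k\Sigma_k)\ge ch_k\delta_k$, because $0\preceq h_k\Sigma_k\preceq R^2\,\mathrm{Id}$. Adding the noise gives, for $1\le k<K$,
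$$
H(\theta_{k+1})-H(\theta_k)\ge ch_k\delta_k+\tfrac12h_kI_{k+1},\qquad N(\theta_{k+1})\ge N(\theta_k)+h_k .
$$
Since $N(\theta_1)=t_1$, the second inequality yields $H(\theta_{k_0})\ge0$. Also $\mathbb E|\theta_K|^2\le2R^2t_K^2+2pt_K$, so $H(\theta_K)\le C\ell$. Sum the first inequality from $k_0$ to $K-1$ and use $h_k\le4h_{k-1}$. ∎

**Lemma 2 (Exponential moments).** *For $k\ge1$ and $r\ge1$,*
$$
Q_k(r):=\mathbb E\sup_{|w|\le r}\log\pi_k\big(e^{w\cdot(y-M_k)+r|y-M_k|^2}\big)\le Cr^3e_k .
$$

*Proof.* Drop the index $k$. Put $s=12Rpr$, let $\mathbf 1_i$ be the $i$th basis vector, and define
$$
\Delta_i(\theta)=m_i(\theta+s\mathbf 1_i)-m_i(\theta-s\mathbf 1_i)=\int_{-s}^s\Sigma_{ii}(\theta+a\mathbf 1_i)\,da\in[0,2R].
$$
Let $Y_i=y_i-m_i(\theta)$ and $\kappa_i(a)=\log\pi(e^{aY_i})$. Since $\kappa_i'(a)=m_i(\theta+a\mathbf 1_i)-m_i(\theta)$, we have $\kappa_i(a)\le s\Delta_i$ for $|a|\le s$.

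The bounds $|Y_i|\le2R$ and $\log\cosh z\ge\frac13\min\{z^2,|z|\}$ give $e^{2prY_i^2}\le\cosh(sY_i)$. Hence $\log\pi(e^{2prY_i^2})\le s\Delta_i$ as well. Hölder's inequality with $2p$ factors yields
$$
Q(r)\le\frac sp\sum_i\mathbb E\Delta_i .
$$

To bound $\mathbb E\Delta_i$, let $g=\sqrt q$. For $|a|\le s$, Cauchy–Schwarz gives
$$
q(z-a\mathbf 1_i)\le2q(z)+2s\int_{-s}^s|\partial_ig(z+b\mathbf 1_i)|^2\,db .
$$
Multiply by $\Sigma_{ii}(z)\ge0$ and integrate in $z$ and $a$. By Fubini's theorem,
$$
\mathbb E\Delta_i\le4s\,\mathbb E\Sigma_{ii}+4s^2\int\Delta_i\,|\partial_ig|^2 .
$$
Thus $\sum_i\mathbb E\Delta_i\le4s\delta+2Rs^2I$, which proves the claim. ∎

### A.3 Dual Convergence

We compare $\lambda_k$ with the maximizer of a dual function that depends on the current ensemble. Define
$$
Z_k(y)=\exp\sum_{j<k}\Big(\sqrt{h_j}\,\xi_j\cdot(y-M_j)-\frac{h_j}2|y-M_j|^2\Big).
$$
For each $y$ this is a mean-one martingale, and $\pi_k^\lambda\propto Z_ke^{-L_\lambda/\beta}\nu$. Set
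$$
G_k(\lambda)=-\beta\,\mathbb E\log\nu\big(Z_ke^{-L_\lambda/\beta}\big),\qquad V_k=\max_\Lambda G_k .
$$
The function $G_k$ is concave, with $\nabla G_k(\lambda)=\mathbb E\pi_k^\lambda(f)$.

**Lemma 3 (Moving dual function).** *For all $\lambda\in\Lambda$ and $k<K$:*

*(a) $0\le G_{k+1}(\lambda)-G_k(\lambda)\le\frac{\beta h_k}2\,\mathbb E\pi_k^\lambda(|y-M_k|^2)$;*

*(b) $|\nabla G_{k+1}(\lambda)-\nabla G_k(\lambda)|\le Ch_k$;*

*(c) $G_K(\lambda)\ge\mathbb E\pi_K^\lambda(L_\lambda)$, and $V_0\le D_0+C\beta\ell$.*

*Proof.* (a) The increment equals $-\beta\,\mathbb E\log\pi_k^\lambda(Z_{k+1}/Z_k)$. Jensen's inequality in $\xi_k$ gives the lower bound. Jensen's inequality in $y$ gives the upper bound.

(b) View the posterior mean of $f$ as a function of $(t,\theta)$. Its first two derivatives are joint cumulants of bounded variables, so they are bounded by $C$ uniformly in $\beta$. Apply Taylor's theorem to the increment $(h_k,\,h_kM_k+\sqrt{h_k}\xi_k)$. The term linear in $\xi_k$ has mean zero, and the others contribute at most $Ch_k$.

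(c) By Jensen's inequality,
$$
\frac{\nu(Z_K)}{\nu(Z_Ke^{-L_\lambda/\beta})}=\pi_K^\lambda(e^{L_\lambda/\beta})\ge e^{\pi_K^\lambda(L_\lambda)/\beta},
$$
and $\mathbb E\log\nu(Z_K)\le0$. This proves the first claim. For the second, let $x$ minimize $L_\lambda$. The set $x+\beta(\mathcal X-x)$ has $\nu$-measure $\beta^p$, and $L_\lambda\le L_\lambda(x)+C\beta$ on it. ∎

**Lemma 4 (Dual recursion).** *For $1\le k<K$ and $z\in\Lambda$,*
$$
G_k(z)-G_k(\lambda_{k+1})\le\frac{|\lambda_k-z|^2-|\lambda_{k+1}-z|^2}{2\eta}+C\beta A^3e_k .
$$

*Proof.* Put $\hat g=\mathbb Ef(M_k)$ and $v=\lambda_{k+1}-\lambda_k$, so $|v|\le C\beta A$. We use the expansion
$$
f(y)=f(M_k)+Df(M_k)(y-M_k)+O(|y-M_k|^2)
$$
twice. First, it gives $|\hat g-\nabla G_k(\lambda_k)|\le C\delta_k$, so by concavity
$$
G_k(z)\le G_k(\lambda_k)+\hat g\cdot(z-\lambda_k)+C\delta_k .
$$
Second, it gives
$$
G_k(\lambda_{k+1})=G_k(\lambda_k)-\beta\,\mathbb E\log\pi_k(e^{-v\cdot f/\beta})\ge G_k(\lambda_k)+\hat g\cdot v-\beta Q_k(CA).
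$$
Subtract, and bound both errors by $C\beta A^3e_k$ using Lemma 2 and $\beta A^3\ge1$. Finally, the projection in (D) satisfies
$$
2\eta\,\hat g\cdot(z-\lambda_{k+1})\le2v\cdot(z-\lambda_{k+1})\le|\lambda_k-z|^2-|\lambda_{k+1}-z|^2. \qquad∎
$$

**Lemma 5 (Growth of the value).** *For $1\le k<K$,*
$$
V_{k+1}-V_k\le\frac{h_k}{2A}\Big[V_k-G_k(\lambda_k)+Ch_k+C\beta A^3e_k\Big].
$$

*Proof.* Let $z$ maximize $G_{k+1}$ on $\Lambda$, so that $\nabla G_{k+1}(z)\cdot(\lambda_k-z)\le0$. The definition of $G_k$ and Lemma 3(b) give
$$
\begin{aligned}
\beta\,\mathbb E\,\mathrm{KL}(\pi_k^z\|\pi_k)&=G_k(z)-G_k(\lambda_k)+\nabla G_k(z)\cdot(\lambda_k-z)\\
&\le V_k-G_k(\lambda_k)+Ch_k .
\end{aligned}
$$
The entropy inequality $\pi'(\varphi)\le\mathrm{KL}(\pi'\|\pi)+\log\pi(e^\varphi)$ gives
$$
A\,\mathbb E\pi_k^z(|y-M_k|^2)\le\mathbb E\,\mathrm{KL}(\pi_k^z\|\pi_k)+Q_k(A).
$$
Since $V_{k+1}-V_k\le G_{k+1}(z)-G_k(z)$, Lemmas 3(a) and 2 finish the proof. ∎

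### A.4 Primal Convergence: Proof of Theorem 1

**Up to step $K$.** Split $[k_1,K)$ into at most $1+2t_K/A$ consecutive blocks, each with $\sum h_k\le A$. Fix a block $[i,j)$ and let $z$ maximize $G_i$. For $i<k<j$, the monotonicity in Lemma 3(a) gives
$$
V_i-G_k(\lambda_k)\le G_{k-1}(z)-G_{k-1}(\lambda_k).
$$
Apply Lemma 4, multiply by $h_k$, and sum. The weights are nondecreasing and at most $\eta\beta$, so summation by parts bounds the squared-distance terms by $d\beta/2$. The term $k=i$ is at most $C\beta$, since $G_i$ is $C$-Lipschitz. Using $h_k\le4h_{k-1}$, we obtain
$$
\sum_{k=i}^{j-1}h_k\big(V_i-G_k(\lambda_k)\big)\le C\beta+C\beta A^3\sum_{k=i}^{j-1}h_ke_k .
$$
Now sum Lemma 5 over the block, using $V_k\le V_j$:
$$
V_j-V_i\le\tfrac12(V_j-V_i)+\frac CA\Big(\beta+\eta\beta\sum_{k=i}^{j-1}h_k+\beta A^3\sum_{k=i}^{j-1}h_ke_k\Big).
$$
Absorb the first term, add the blocks, and apply Lemma 1. This gives
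$$
V_K-V_{k_1}\le C\Big(\frac\beta A+\frac{\beta t_K}{A^2}+\frac{\eta\beta t_K}A+\beta A^2\ell\Big)\le C\beta A^2\ell .
$$
Lemma 3(a) also gives $V_{k_1}-V_0\le C\beta$. By Lemma 3(c),
$$
\max_{\lambda\in\Lambda}\mathbb E\pi_K^\lambda(L_\lambda)\le D_0+C\beta A^2\ell . \tag{4}
$$

**After step $K$.** Let $\bar x_k=t_k^{-1}\sum_{j<k}h_jM_j\in\mathcal X$, so that $\theta_k=t_k\bar x_k+B_k$. The density of $\pi_k^\lambda$ is proportional to $e^{-U}$, where
$$
\nabla U=t_k(y-\bar x_k)-B_k+\nabla L_\lambda/\beta .
$$
Apply the divergence theorem to $(y-\bar x_k)e^{-U}$. The boundary term is nonnegative because $\mathcal X$ is convex, so $\pi_k^\lambda((y-\bar x_k)\cdot\nabla U)\le p$. With $s^2=\pi_k^\lambda(|y-\bar x_k|^2)$, this gives $t_ks^2\le p+(|B_k|+C/\beta)s$. Hence, for every $\lambda\in\Lambda$,
$$
\mathbb E\pi_k^\lambda(|y-\bar x_k|)\le Ca_k,\qquad a_k:=\frac1{\beta t_k}+\frac1{\sqrt{t_k}} . \tag{5}
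$$
In particular, $\mathbb E|M_k-\bar x_k|\le Ca_k$. We have $\bar x_{k+1}-\bar x_k=h_k(M_k-\bar x_k)/t_{k+1}$, and telescoping gives
$$
\sum_{k\ge K}\frac{h_k}{t_kt_{k+1}}\le\frac1{t_K},\qquad\sum_{k\ge K}\frac{h_k}{\sqrt{t_k}\,t_{k+1}}\le\frac2{\sqrt{t_K}} . \tag{6}
$$
Therefore $\mathbb E|X-\bar x_K|\le Ca_K\le C\beta^{1/3}$. Since $L_\lambda$ is $C$-Lipschitz, (5) yields $\mathbb EL_\lambda(X)\le\mathbb E\pi_K^\lambda(L_\lambda)+C\beta^{1/3}$. Combining this with (4) proves the theorem. ∎

### A.5 Score Error: Proof of Corollary 1

The learned run produces deterministic multipliers. Run (P) with exact scores and these same multipliers. By the chain rule for Gaussian kernels, the relative entropy of the learned path law with respect to this one is at most $\varepsilon^2/2$.

By Pinsker's inequality, the dual direction actually used differs from $\mathbb Ef(M_k)$ by at most $\zeta_k=C(\varepsilon+\varepsilon_k)$. This direction is still bounded, so Lemma 4 gains only a term $C\zeta_k$. No other lemma uses (D). Thus (4) gains
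$$
\frac CA\sum_{k<K}h_k\zeta_k\le\frac{C\varepsilon t_K}A\le\frac{C\varepsilon}\beta .
$$
The errors $\mathcal E$ of the two outputs differ by at most $C\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

In this appendix $c,C$ are absolute and independent of $\epsilon$. We first take $\epsilon$ small, and then take the scale $A$ of each instance large.

### B.1 Scalar Lemmas

Let $\phi_\tau(z)$ be the mean of the density proportional to $e^{zy-\tau y^2/2}$ on $[-1,1]$. This function is odd, and its derivative is the variance. In both instances, the first coordinate of (P) has
$$
M_k=\phi_{\tau_k}(\theta_k+c_k),\qquad\tau_k=t_k-S,\qquad S=\gamma/\beta, \tag{7}
$$
for deterministic shifts $c_k$. Below, $\theta_k$, $M_k$ and $X$ denote first coordinates.

**Lemma 6.**

*(a) If $\tau>0$, then $0\le\phi_\tau'\le1/\tau$.*

*(b) If $z\ge\max\{1,2\tau\}$, then $1-\phi_\tau(z)\le C/z$ and $\phi_\tau'(z)\le C/z^2$.*

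*(c) If $z\ge\max\{1,\tau/64\}$, then $\phi_\tau(z)\ge c$.*

*Proof.* Part (a) is the standard fact that a $\tau$-strongly log-concave law on an interval has variance at most $1/\tau$.

In (b), the log-density has slope at least $z/2$ on $[0,1]$. Given $y\ge0$, the variable $1-y$ is thus stochastically dominated by an exponential of rate $z/2$. By reflection, $\mathbb P(y<0)=\mathbb E[e^{-2zy};y>0]\le2e^{-z/4}$. Hence $\mathbb E(1-y)^2\le C/z^2$, which implies both bounds.

In (c), the density is nondecreasing on $[0,\frac1{64}]$, so $\mathbb P(y\ge\frac1{128})\ge\frac14$. Now use $\phi_\tau(z)=\mathbb E[|y|\tanh(z|y|)]$. ∎

**Lemma 7 (Trapping).** *Suppose (7) holds and $\tau_J>0$. Let $\mathbb E_J$ denote expectation given the past up to step $J$.*

*(a) If $|c_k|\le b$ for all $k\ge J$, then $\mathbb E_J|X|\le(|\theta_J|+b)/\tau_J+5/\sqrt{\tau_J}$.*

*(b) For an independent copy of the run, $\mathbb E_J|X-X'|\le|\theta_J-\theta'_J|/\tau_J+5/\sqrt{\tau_J}$.*

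*Proof.* In (a), put $(z_k,D_k)=(\theta_k,M_k)$. In (b), put $(z_k,D_k)=(\theta_k-\theta_k',M_k-M_k')$ and $b=0$. In both cases, Lemma 6(a) gives $|D_k|\le(|z_k|+b)/\tau_k$.

Let $W_k$ be the noise accumulated by $z_k$ since step $J$, so $\mathbb E_J|W_k|\le\sqrt{2\tau_k}$. Then $Y_k=(|z_k-W_k|+b)/\tau_k$ satisfies
$$
|D_k|\le Y_k+\frac{|W_k|}{\tau_k},\qquad Y_{k+1}\le Y_k+\frac{h_k|W_k|}{\tau_k\tau_{k+1}} .
$$
Summing as in (6) gives $\mathbb E_J|D_n|\le Y_J+3\sqrt{2/\tau_J}$. ∎

### B.2 The Step-Size Instance

Consider (2), and assume that $A=\eta/\beta$ exceeds a large constant. Here $c_k=(\lambda_{k,2}-\lambda_{k,1})/\beta$ and $S\le\epsilon^4A^2$.

Let $J$ be the first index with $\tau_J\ge A/32$. Since $S+A/32\le1/\beta$, we have $J\le K$. Hence $\tau_J\le A/16$ and $t_J\le2\epsilon^4A^2$. By Kolmogorov's inequality, the event $\Omega=\{\max_{k\le J}|B_k|\le\epsilon A\}$ has $\mathbb P(\Omega^c)\le2\epsilon^2$.

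We prove by induction that, for $k\le J$:

- $|\theta_k|\le2\epsilon A$ on $\Omega$;
- $\lambda_k\in[\frac\eta4,\frac\eta2]\times\{0\}$ for even $k$, with the coordinates exchanged for odd $k$.

Both statements hold at $k=0$. Suppose they hold up to an even $k<J$; the odd case is symmetric. On $\Omega$ we have $\theta_k+c_k\le-A/8$, so $|M_k+1|\le C/A$ by Lemma 6(b). Thus $\mathbb EM_k\le-\frac34$. The update (D) clips the first multiplier to zero and puts the second in $[\frac\eta4,\frac\eta2]$.

An alternating sum of the nondecreasing numbers $h_j\le1$ has modulus at most $1$. So, on $\Omega$,
$$
|\theta_{k+1}|\le\epsilon A+1+Ct_J/A\le2\epsilon A,
$$
which closes the induction.

Lemma 7(b) now gives
$$
\operatorname{Var}X\le\mathbb E|X-X'|\le128\epsilon+5\sqrt{32/A}+8\epsilon^2\le\tfrac18 .
$$
For this instance, $\mathcal E=\frac\gamma2(1-\mathbb EX^2)+[|\mathbb EX|-\frac12]_+$. If $|\mathbb EX|\ge\frac34$, the second term is at least $\frac14$. Otherwise $\mathbb EX^2\le\frac{11}{16}$. In either case,
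$$
\mathcal E\ge\gamma/8 . \tag{8}
$$

Exact dual ascent replaces $\mathbb EM_k$ by $\phi_{-S}(c_k)$. The multiplier induction then holds for all $k$, with $|\phi_{-S}(c_k)|\ge\frac34$. This proves the claim in Section 5.1.

### B.3 The Tweedie Instance

Consider (3), so $\beta=A^{-3}$ and $S=\epsilon^3A^2/\log A$. Write $\lambda_k=(\frac12+r_k,\frac12+u_k)$ and $s_k=r_k+4u_k$. The relay $r_k$ and the clock $u_k$ lie in $[-\frac12,\frac12]$.

The posterior factorizes between $x$ and $(v,w)$. Equation (7) holds with
$$
c_k=-Ar_k/4-u_k,\qquad |c_k|\le A/4 .
$$
Let $J$ be the first index with $\tau_J\ge A$. Then $J\le K$, $\tau_J\le2A$ and $t_J\le2S$. By the Gaussian maximal inequality, the event $\Omega=\{\max_{k\le J}\|B_k\|_\infty\le\epsilon A\}$ satisfies
$$
\mathbb P(\Omega^c)\le6e^{-\epsilon^2A^2/(4S)}\le A^{-4}.
$$

**The dual update.** Up to a constant, the posterior log-density of $(v,w)$ on $[-1,1]^2$ is
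$$
\frac{\theta_k^{(2)}v+\theta_k^{(3)}w}A-\frac{t_k(v^2+w^2)}{2A^2}+As_kv-A\chi(w)\big[3+(2r_k+4u_k)v\big].
$$
The last bracket is nonnegative. Denote the posterior means by $\bar v,\bar w$, and work on $\Omega$ with $k\le J$. For $i=2,3$ we then have $|\theta_k^{(i)}|/A\le t_J/A^2+\epsilon\le\frac13$.

The mean $\bar w$ is an odd, $1$-Lipschitz function of $\theta_k^{(3)}/A$. Hence $\chi(\bar w)=1$.

If $s_k\ge0.02$, compare the set $\{v\le\frac34\}$ with $\{v\ge\frac78,\ |w|\ge\frac23\}$. The first has posterior probability at most $Ce^{-As_k/8}$, so $\bar v\ge\frac23$. Symmetrically, $\bar v\le-\frac23$ if $s_k\le-0.02$.

Put $\bar M_k=\mathbb EM_k$. For $k<J$, the update (D) therefore has the following form, followed by clipping to $[-\frac12,\frac12]$:
$$
\begin{aligned}
r_{k+1}&=r_k+\eta A^{-2}g_k, && g_k\operatorname{sgn}(s_k)\ge\tfrac14\ \text{ if }|s_k|\ge0.02,\\
u_{k+1}&=u_k+\eta A^{-3}(\bar M_k+\zeta_k), && |\zeta_k|\le A^{-2}.
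\end{aligned} \tag{9}
$$
In particular, the clock moves by at most $2\eta A^{-3}$ per step.

**The induction.** Let $\rho_k=\operatorname{ess\,sup}_\Omega|\theta_k|$. We claim that $\rho_k\le A/64$ for $k\le J$. Fix $N\le J$ and assume the claim for $k<N$.

Call step $k$ a *passage* if $|r_k|<\frac14$. At any other step $k<N$, and for $|\theta|\le A/64$, the number $\theta+c_k$ has the sign of $-r_k$ and modulus at least $A/32$. By Lemma 6(c) and (9), the clock then moves in the direction of $-r_k$.

**The oscillation.** We follow the multipliers up to step $N$. Suppose $r=\frac12$ and $0\le u\le0.15$, as holds initially.

1. The clock decreases. While $u>-0.12$ we have $s>0.02$, so $r$ stays at $\frac12$. This *rest* lasts at least $0.06A^3/\eta$ steps.
2. The clock keeps decreasing until the first step at which $r<\frac14$ or $u\le-0.14$. At that step, $s\le-0.06$ and $-0.141\le u\le-0.12$.
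3. Over the next $5A^2/\eta$ steps the clock moves by at most $10/A$. By (9), $s$ stays below $-0.02$, and $r$ falls by at least $\eta A^{-2}/4$ per step until it is clipped at $-\frac12$. This *switch* takes at most $5A^2/\eta$ steps.

We arrive at $r=-\frac12$ and $-0.15\le u\le0$, and the argument repeats with signs reversed. Thus the clock is never clipped, and every passage belongs to a switch.

Since $h_k$ is nondecreasing, the sum of $h_k$ over a switch is at most $100/A$ times its sum over the following rest. Only the last switch can lack a completed rest, and its sum is at most $5/A$. Hence
$$
\sum_{\text{passages }k<N}h_k\le\frac{100t_J+5}A . \tag{10}
$$

**The mean.** Because the clock is never clipped, (9) gives
$$
\mathbb E\theta_N=\sum_{k<N}\frac{h_k}{\eta\beta}(u_{k+1}-u_k)-\sum_{k<N}h_k\zeta_k .
$$
The weights $h_k/(\eta\beta)$ are nondecreasing and at most $1$. Summation by parts yields $|\mathbb E\theta_N|\le2$.

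**The spread.** Put $\omega_k=C/A^2$ if $\tau_k\le A/64$, and $\omega_k=64/A$ otherwise. Then $\sum_{k<J}h_k\omega_k\le C$. Outside passages, Lemma 6(a,b) shows that $\theta\mapsto\phi_{\tau_k}(\theta+c_k)$ is $\omega_k$-Lipschitz on $|\theta|\le A/64$. So, on $\Omega$,
$$
|M_k-\bar M_k|\le2\omega_k\rho_k+2A^{-4}.
$$
At passages this difference is at most $2$. Insert these bounds and (10) into
$$
\theta_N=\mathbb E\theta_N+B_N^{(1)}+\sum_{k<N}h_k(M_k-\bar M_k).
$$
For large $A$ we obtain
$$
\rho_N\le2\epsilon A+2\sum_{k<N}h_k\omega_k\rho_k .
$$
The same inequality holds at all earlier indices. Grönwall's lemma gives $\rho_N\le C\epsilon A\le A/64$, which closes the induction.

**The output.** Lemma 7(a) with $b=A/4$ gives
$$
\mathbb E|X|\le\tfrac1{64}+\tfrac14+5/\sqrt A+A^{-4}\le\tfrac12 .
$$
Since $L_{(1/2,1/2)}\ge\frac\gamma2(1-x^2)$ and $D_0=0$, we conclude that
$$
\mathcal E\ge\frac\gamma4=\frac{3\epsilon^3}4\,\frac{\beta^{1/3}}{\log(1/\beta)} . \tag{11}
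$$

If $\eta/\beta$ exceeds the constant required in Appendix B.2, choose the instance with the larger of the bounds (8) and (11). Otherwise $\eta^2/\beta=O(\beta)$, and (11) suffices. This proves Theorem 2. ∎
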